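# A Short Proof of the Perturbation Bound in Adaptive Control of Positive Systems

Claude

*Autonomous unpublished manuscript*

## Abstract

A short proof is given of the main theorem of Bencherki and Rantzer (2025) on adaptive control of positive linear systems. The theorem compares the optimal cost vector $p$ with a nonnegative cost vector $p(t)$ obtained from a data-driven algebraic equation. If the model error $\rho$ and the stabilizability parameter $\beta$ satisfy $\rho\beta<1$, every entry of $p(t)$ has relative error at most $\rho\beta/(1-\rho\beta)$. The proof evaluates two inequalities at the coordinates where $p_j(t)/p_j$ is largest and smallest. It needs no auxiliary lemma, no dynamic programming theorem and no positivity of the estimated model. The second theorem of the same paper follows in a few more lines. The model error is measured as in the original proof. The original statement places one weight differently, and is shown to be false as printed.

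## 1 Introduction

For a class of positive systems with linear costs and coupled input constraints, the Bellman equation reduces to an algebraic equation for one vector $p$ (Ohlin et al., 2024b). This class includes Stochastic Shortest Path (SSP) problems (Ohlin et al., 2024a). Following the linear quadratic work of Rantzer (2023), Bencherki and Rantzer (2025), cited below as [BR], control an unknown plant in this class by solving a data-driven version of the equation. Their guarantees rest on their Theorem 1, which encloses the data-driven solution between two multiples of $p$.

The proof in [BR] has three stages. One lemma identifies two value iterations. A second lemma, derived from a result in (Li and Rantzer, 2024), says that a solution of the Bellman inequality dominates the solution of the Bellman equation. Two such inequalities are then constructed, one for the estimated model and one for the true model. We know of no other proof.

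Related estimates exist for SSP problems with positive costs. The closest is the simulation lemma of Tarbouriech et al. (2021, Lemma 2), which compares the costs of a fixed proper policy in two models. Both models must be stochastic there, whereas the estimate in [BR] may have entries of either sign. For suboptimality bounds based on a positive stage cost, see also (Hansen, 2011; Hansson and Wahlberg, 2026).

### 1.1 Contributions and outline of the paper

**Contributions.** We replace the three stages by a direct comparison of the two algebraic equations, obtaining the same constants for nonnegative solutions and all $\rho\beta<1$. This also closes a gap: [BR] applies its comparison lemma to the estimated model, for which comparison can fail (Example 1).

The two ideas we use are known. Inspecting the coordinate of an extreme ratio is the device behind the Collatz–Wielandt bounds and the uniqueness theory of monotone concave operators (Krasnosel'skii, 1964). Charging an error to a fraction of the stage cost is done in relaxed dynamic programming (Lincoln and Rantzer, 2006) and in [BR] itself. Our contribution is the observation that together they prove the whole theorem.

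**Applications.** The same estimate gives Theorem 2 of [BR] and a cost bound along nonnegative trajectories of the adaptive closed loop.

**Outline.** Section 2 recalls the two equations. Section 3 states the results and relates their hypotheses to those of [BR]. Section 4 gives examples on sharpness and on the hypotheses, and Section 5 concludes. The proofs are in Appendix A.

### 1.2 Notation

Inequalities, absolute values and minima over families of vectors are taken entrywise. As an exception, $\min\{y,0\}$ is the smallest number among zero and the entries of $y$. The vector of ones is $\mathbf 1$. For matrices, $\|\cdot\|_\infty$ and $\|\cdot\|_1$ are the largest absolute row sum and column sum, respectively.

## 2 Problem setup

The underlying control problem, for arbitrary $x(0)\in\mathbb R^n_+$, is

$$
\begin{aligned}
\text{Minimize}\quad&\sum_{t=0}^\infty\big[s^\top x(t)+r^\top u(t)\big]\\
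\text{subject to}\quad&x(t+1)=Ax(t)+Bu(t),\quad u(t)\ge0,\\
&\mathbf 1^\top u_i(t)\le E_i^\top x(t),\quad i=1,\dots,n.
\end{aligned}\tag{1}
$$

The input $u\in\mathbb R^m$ has blocks $u_i\in\mathbb R^{m_i}$, and $B$ and $r\in\mathbb R^m_+$ are partitioned accordingly. The matrix $E\in\mathbb R_+^{n\times n}$ has rows $E_i^\top$. Repeating its $i$-th row $m_i$ times gives $\bar E\in\mathbb R_+^{m\times n}$. The feasible gains, with row blocks $L_i$, form the set

$$
\mathcal K\triangleq\big\{L\in\mathbb R_+^{m\times n}:\ \mathbf 1^\top L_i\in\{E_i^\top,0\}\text{ for all }i\big\}.
$$

Directly from this definition,

$$
0\le L\le\bar E,\qquad \|L^\top\|_\infty\le\|E^\top\|_\infty\qquad(L\in\mathcal K).\tag{2}
$$

**Assumption 1.** $A+BL\ge0$ for every $L\in\mathcal K$.

**Assumption 2.** $s>0$.

**Remark 1.** Assumption 1 is the positivity assumption of [BR] and (Ohlin et al., 2024a) in matrix form, every nonnegative state being an admissible initial state. Assumption 2 is weaker than the condition $s>\bar E^\top r$ of [BR].

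### 2.1 Solution to problem (1)

For $L\in\mathcal K$, write

$$
c_L\triangleq s+L^\top r\ \ge\ s>0,\qquad M_L\triangleq(A+BL)^\top\ge0.
$$

For any $y\in\mathbb R^m$ and $L\in\mathcal K$ we have $L^\top y\ge\sum_i\min\{y_i,0\}E_i$. One gain attains equality in all coordinates at once: place $E_i^\top$ in the row of a most negative entry of $y_i$, and take $L_i=0$ if there is none. The algebraic equation of (Ohlin et al., 2024b) can therefore be written as

$$
p=s+A^\top p+\sum_{i=1}^n\min\{r_i+B_i^\top p,0\}E_i=\min_{L\in\mathcal K}\,(c_L+M_Lp).\tag{3}
$$

We denote a minimizing gain by $K$. A nonnegative solution gives the optimal cost $p^\top x(0)$, but the proofs do not use this fact.

### 2.2 The data-driven algebraic equation

In [BR], the plant and the controller are

$$
x(t+1)=Ax(t)+Bu(t)+w(t),\qquad u(t)=K(t)x(t)+\epsilon(t),\tag{4}
$$

with disturbance $w$ and exploration signal $\epsilon$. Put $z=[x^\top\ u^\top]^\top$ and fix $\lambda\in(0,1]$. Starting from $\Sigma(0)\succ0$ and $\bar\Sigma(0)=0$, the controller updates

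$$
\Sigma(t+1)=\lambda\Sigma(t)+z(t)z(t)^\top,\qquad\bar\Sigma(t+1)=\lambda\bar\Sigma(t)+x(t+1)z(t)^\top.
$$

It then finds $q(t)\in\mathbb R^{n+m}$ such that

$$
\Big(q(t)-\begin{bmatrix}s\\r\end{bmatrix}\Big)^{\!\top}\Sigma(t)=p(t)^\top\bar\Sigma(t),\qquad p(t)\triangleq\min_{L\in\mathcal K}\,[I\ \ L^\top]\,q(t),\tag{5}
$$

and takes $K(t)$ to be a minimizing gain.

Define $[\hat A\ \ \hat B]\triangleq\bar\Sigma(t)\Sigma^{-1}(t)$ and $\hat M_L\triangleq(\hat A+\hat BL)^\top$, with the dependence on $t$ suppressed. The first equation in (5) says that $q(t)=[s^\top\ r^\top]^\top+[\hat A\ \ \hat B]^\top p(t)$. Substitution into the second gives

$$
p(t)=\min_{L\in\mathcal K}\,\big(c_L+\hat M_L\,p(t)\big),\quad\text{attained at }L=K(t).\tag{6}
$$

Conversely, the same formula for $q(t)$ turns any solution of (6) into a solution of (5).

### 2.3 Problem formulation

**Definition 1.** The set $\mathcal M_\beta$ consists of the plants that satisfy Assumptions 1 and 2 and for which (3) has a solution with $s\le p\le(\beta\min_is_i)\mathbf 1$.

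From now on $p$ denotes such a solution. In particular, $\beta\ge1$, $p>0$ and

$$
\|p\|_\infty\mathbf 1\le\beta s.\tag{7}
$$

The task is to compare the solutions of (3) and (6) when

$$
\|(\hat A-A)^\top\|_\infty+\|E^\top\|_\infty\,\|(\hat B-B)^\top\|_\infty\le\rho.\tag{8}
$$

## 3 Main results

### 3.1 Performance analysis

For $\rho\beta<1$, set

$$
\check\alpha\triangleq1-\rho\beta,\qquad\delta\triangleq\check\alpha^{-1}\rho\beta,\qquad\hat\alpha\triangleq1-\delta,\qquad N\triangleq\big\|A+|B|\bar E\big\|_1,
$$

and note that $\check\alpha^{-1}=1+\delta$. Both theorems concern a single time $t$, so they hold for all $t\ge t_0$ whenever their hypotheses do.

**Theorem 1** (cf. [BR, Theorem 1]). *Let the plant belong to $\mathcal M_\beta$, and let (8) hold with $\rho\beta<1$. Then every solution of (5) with $p(t)\ge0$ satisfies*

$$
\hat\alpha\,p\le p(t)\le\check\alpha^{-1}p.\tag{9}
$$

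**Proof.** See Appendix A.1. ∎

**Remark 2** (The weight in (8)). The statement in [BR] attaches $\|E^\top\|_\infty$ to the error in $A$. Its proof [BR, Appendix A.3] attaches it to the error in $B$, as (8) does. The two conditions coincide when $\|E^\top\|_\infty=1$, which includes the SSP case $E=I$. In general the printed version is false (Example 2). For $E\neq0$, the printed condition implies (8) with $\rho$ multiplied by $\max\{\|E^\top\|_\infty,\|E^\top\|_\infty^{-1}\}$.

**Remark 3** (The sign of $p(t)$). The condition $p(t)\ge0$ is implicit in [BR], whose Lemma 2 is stated for nonnegative vectors and is applied to $p(t)$. It cannot be omitted, even for $\rho=0$ (Example 3). Moreover, [BR] describes both constants as positive, which is the case exactly when $\rho\beta<1/2$. In that range, Proposition 1 below shows that a solution computed by the value iteration of [BR] is automatically nonnegative.

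**Theorem 2** (cf. [BR, Theorem 2]). *Under the hypotheses of Theorem 1, including $p(t)\geq 0$, every minimizing gain $K(t)$ satisfies*

$$
s+A^\top p+K^\top(t)\big(r+B^\top p\big)\le\theta p,\qquad\theta\triangleq\check\alpha^{-1}\big(1+\rho\beta(1+\beta N)\big).\tag{10}
$$

*If $\rho\beta<1/2$, the inequality also holds with $(1-2\rho\beta)^{-1}$ in place of $\theta$.*

**Proof.** See Appendix A.2. ∎

Inequality (10) is the conclusion of [BR, Theorem 2]. The alternative constant is a by-product, and does not depend on $N$.

**Corollary 1.** *Consider the closed loop (4). Suppose that the hypotheses of Theorem 2 hold for $t_0\le t<T$ and that $x(t)\ge0$ for $t_0\le t\le T$. If $0<\gamma\le1-\delta(1+\beta+\beta N)$, then*

$$
\sum_{t=t_0}^{T-1}\big[s^\top x(t)+r^\top K(t)x(t)\big]\le\gamma^{-1}\Big(p^\top x(t_0)+\sum_{t=t_0}^{T-1}\beta s^\top|B\epsilon(t)+w(t)|\Big).
$$

**Proof.** See Appendix A.3. ∎

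**Remark 4.** The proof of [BR, Corollary 1] also uses $x(t)\ge0$, and it requires $(1-\gamma)(s-\bar E^\top r)\ge(\theta-1)\beta s$. That condition implies

$$
1-\gamma\ge(\theta-1)\beta=\delta(2\beta+\beta^2N)\ge\delta(1+\beta+\beta N),
$$

so Corollary 1 covers every $\gamma$ treated there. The printed statement of that corollary omits one factor $\check\alpha^{-1}$ from $\theta-1$, and gives only $1-\gamma\ge\delta\big(\beta+\beta\check\alpha(1+\beta N)\big)$. Corollary 1 covers this variant when $\beta\check\alpha\ge1$. We make no claim about it otherwise.

### 3.2 Existence of a nonnegative solution

The following complement is not used in the proofs of the results above.

**Proposition 1.** *Let the plant belong to $\mathcal M_\beta$, and let (8) hold with $\rho\beta\le1/2$. Then (5) has a solution with $p(t)\ge0$. Moreover, the value iteration*

$$
q^0=0,\qquad p^k=\min_{L\in\mathcal K}\,[I\ \ L^\top]q^k,\qquad q^{k+1}=\begin{bmatrix}s\\r\end{bmatrix}+[\hat A\ \ \hat B]^\top p^k
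$$

*has $p^k\ge0$ for all $k$. If it converges, its limit is therefore such a solution.*

**Proof.** See Appendix A.4. ∎

## 4 Numerical examples

All examples have $m_i=1$, $s=p=\mathbf 1$, $r=0$ and $\beta=1$. They satisfy Assumption 1 and the condition $s>\bar E^\top r$ of [BR].

**Example 1** (Both constants are attained). Take $n=2$, $E=I$, $A=B=\hat B=0$ and

$$
\hat A^\top=\rho\begin{bmatrix}1&0\\-1&0\end{bmatrix},\qquad0<\rho\le\tfrac12.
$$

Then (8) holds with equality, and (6) gives $p(t)=[\check\alpha^{-1}\ \ \hat\alpha]^\top$. Thus neither constant in (9) can be improved as a function of $\rho\beta\in(0,1/2]$.

For $\rho=1/4$ we have $p(t)=[4/3\ \ 2/3]^\top$. The vector $v=[2\ \ 1/2]^\top$ satisfies the estimated Bellman inequality, since $s+\hat A^\top v=[3/2\ \ 1/2]^\top\le v$. Yet $v\not\ge p(t)$. Hence the comparison principle of [BR, Lemma 2] does not extend to all estimated models allowed by (8).

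**Example 2** (The weight belongs on the error in $B$). Take $n=1$ and $A=B=0$.

- For $E=1/2$, $\hat A=1/2$ and $\hat B=0$, the condition printed in [BR] holds with $\rho=1/4$. The only solution of (6) is $p(t)=2>4/3=\check\alpha^{-1}p$.
- For $E=2$, $\hat A=0$ and $\hat B=-1/10$, it holds with $\rho=1/10$. The only solution is $p(t)=5/6<8/9=\hat\alpha p$.

**Example 3** (A sign condition is needed). Take $n=1$, $E=1$, $A=\hat A=2$ and $B=\hat B=-2$, so that $\rho=0$. Equation (6) becomes $v=1+\min\{2v,0\}$. Besides $v=p=1$, it has the solution $v=-1$, which violates (9).

Each of these estimates can be produced by the recursion of Section 2.2. In every case $[\hat A\ \ \hat B]=yh^\top$ has rank one. Take $\lambda=1$, choose $x(0)$ and $\epsilon(0)$ so that $h^\top z(0)=1$, and set

$$
\Sigma(0)=z(0)z(0)^\top+I-\frac{hh^\top}{h^\top h}\succ0.
$$

Choose $w$ so that $x(1)=2y$ and $x(t+1)=yh^\top z(t)$ for $t\ge1$. Then $\bar\Sigma(t)=yh^\top\Sigma(t)$ for all $t\ge1$, by induction.

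## 5 Conclusion

For nonnegative solutions and the error measure (8), the perturbation theorem of [BR] follows by inserting the minimizer of each algebraic equation into the other and inspecting two coordinates. Positivity is needed only for the true plant. Uniqueness of the data-driven solution and convergence of value iteration for the estimated model are not needed for the bound and are not addressed here.

## Appendix A. Proofs

### A.1 Proof of Theorem 1

Let $a$ and $b$ be the largest and smallest of the ratios $p_j(t)/p_j$, so that $0\le bp\le p(t)\le ap$. For every $L\in\mathcal K$, (2) and (8) give $\|\hat M_L-M_L\|_\infty\le\rho$. Hence, by (7),

$$
\big|(\hat M_L-M_L)\,p(t)\big|\le\rho a\|p\|_\infty\mathbf 1\le\rho\beta a\,s\le\rho\beta a\,c_L.\tag{11}
$$

Use $K$ as a trial gain in (6), and $K(t)$ as a trial gain in (3). Since $M_L\ge0$ and $b\ge0$,

$$
\begin{aligned}
p(t)&\le(1+\rho\beta a)\,c_K+aM_Kp&&=\ ap+(1+\rho\beta a-a)\,c_K,\\
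p(t)&\ge(1-\rho\beta a)\,c_{K(t)}+bM_{K(t)}p&&\ge\ bp+(1-\rho\beta a-b)\,c_{K(t)}.
\end{aligned}
$$

In each line, the first step uses (6) and (11), and the second uses (3).

Read the first line at a coordinate where $p_j(t)=ap_j$, and the second at one where $p_j(t)=bp_j$. As $c_L>0$, we obtain $a\le1+\rho\beta a$ and $b\ge1-\rho\beta a$. Therefore $a\le\check\alpha^{-1}$ and $b\ge1-\rho\beta\check\alpha^{-1}=\hat\alpha$. ∎

### A.2 Proof of Theorem 2

Write $c=c_{K(t)}$ and $M=M_{K(t)}$, so that the left side of (10) is $c+Mp$. By (6), (9) and (11), with $\rho\beta a\le\delta$,

$$
(1+\delta)p\ge p(t)\ge c-\delta s+Mp(t)\ge c-\delta s+(1-\delta)Mp.
$$

Rearranging,

$$
c+Mp\le p+\delta\,(p+s+Mp).\tag{12}
$$

Since $0\le A+BK(t)\le A+|B|\bar E$, we have $\|M\|_\infty\le N$, so $Mp\le\beta Ns$ by (7). With $s\le p$, the right side of (12) is at most $\big(1+\delta(2+\beta N)\big)p=\theta p$.

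Alternatively, using $s\le c$ in (12) gives $(1-\delta)(c+Mp)\le(1+\delta)p$. The last claim follows because $(1-\delta)/(1+\delta)=1-2\rho\beta$. ∎

### A.3 Proof of Corollary 1

Insert $p\le\beta s$ and $Mp\le\beta Ns$ into the last term of (12). This gives

$$
c+Mp\le p+\delta(1+\beta+\beta N)s\le p+(1-\gamma)c,
$$

that is, $Mp\le p-\gamma c$. Since $x(t)\ge0$ and $0\le p\le\beta s$, (4) yields

$$
p^\top x(t+1)\le p^\top x(t)-\gamma\,c_{K(t)}^\top x(t)+\beta s^\top|B\epsilon(t)+w(t)|.
$$

Sum over $t_0\le t<T$ and use $p^\top x(T)\ge0$. ∎

### A.4 Proof of Proposition 1

Let $F(v)\triangleq\min_{L\in\mathcal K}(c_L+\hat M_Lv)$, which is continuous by the explicit formula in Section 2.1. Suppose that $0\le v\le(1+\delta)p$. As in (11), $|(\hat M_L-M_L)v|\le\delta s$ for every $L$. Since $\rho\beta\le1/2$ means $\delta\le1$,

$$
0\le(1-\delta)s\le F(v)\le(1+\delta)(c_K+M_Kp)=(1+\delta)p.
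$$

Thus $F$ maps the box $\{v:0\le v\le(1+\delta)p\}$ into itself. The iterates $p^0=0$, $p^{k+1}=F(p^k)$ therefore stay in the box. By Brouwer's theorem, a continuous map of a nonempty compact convex subset of $\mathbb R^n$ into itself has a fixed point. This gives a nonnegative solution of (6), and hence a solution of (5) with $p(t)\ge0$. ∎
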